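# Estimators of extreme Wang distortion risk measures without regular variation: optimal risk and the entropy of the tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of extreme risk measures usually extrapolate by assuming that the tail is nearly Pareto. This assumption is replaced here by a one-sided Potter bound which makes the risk measure finite. The target is a Wang distortion risk measure at level $1-c/n$, for fixed $c>0$ and $n$ independent observations, and a bounded relative loss is averaged logarithmically over $n$. Every such tail generates stationary limit processes, called sceneries. A single estimator, which learns its correction factor from subsamples, attains the smallest worst-case asymptotic risk on the domain of attraction of every ergodic scenery. Its asymptotic risk is at most a constant times the Kolmogorov–Sinai entropy of the tail, and this order is optimal. It is therefore consistent, along sample sizes of logarithmic density one, for every such tail of zero entropy. Conversely, every ergodic flow of positive entropy drives a class of tails on which no estimator has this property. For a family of tails driven by the doubling map, the property is attainable exactly when the entropy is at most $1/2$.

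**AMS Subject Classifications:** 62G32, 62G05, 62C20, 37A35.

**Keywords:** distortion risk measure, entropy, exponential weights, extrapolation, heavy-tailed distribution, scenery flow.

## 1 Introduction

An insurer with $n$ recorded losses often needs a risk measure at a level such as $1-1/n$, above which there are almost no data. For heavy tails, the standard solution is that of Weissman (1978): assume regular variation, and transport an estimate from a lower level along a Pareto curve.

El Methni and Stupfler (2017) applied this idea to extreme versions of the distortion risk measures (DRMs) of Wang (1996). Their plug-in estimator is unstable for very heavy tails. El Methni and Stupfler (2018) therefore trim or winsorise the sample, and restore the missing part by the factor which would be exact for a Pareto distribution. They observe that the method deteriorates as the tail moves away from the Pareto shape, and they ask for a better correction factor. This raises two more basic questions. What is the best possible correction when the tail need not be Pareto, even asymptotically? And which tails allow their unseen part to be reconstructed at all?

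The existing theory starts from a regularity condition on the tail. Minimax bounds are known in neighbourhoods of generalised Pareto distributions (Drees, 2001). Adaptive procedures search for the best Pareto approximation (Grama and Spokoiny, 2008; Lederer et al., 2025). Inference on the extreme Expected Shortfall is available in the general max-domain of attraction (Daouia et al., 2025). Other models replace regular variation by a log-periodic condition (Canto e Castro and Dias, 2011) or by a condition on a logarithmic scale (de Valk, 2016), while Lam and Mottet (2017) compute worst-case bounds under convexity. To our knowledge, the two questions above have not been answered.

We study them under an upper Potter bound only, at levels $1-c/n$ with $c$ fixed, and for a bounded relative loss averaged logarithmically over $n$. The key object is the Pareto quantile plot seen from a random high point. Its limits are processes with stationary increments, which we call sceneries. Regular variation gives a straight line. Our results are the following.

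- One estimator, which knows nothing about the scenery, attains the exact optimal worst-case asymptotic risk on the domain of attraction of every ergodic scenery (Theorem 2).
- This optimal risk is at most a constant times the entropy of the scenery, and the linear order is sharp (Theorem 3). Zero entropy thus replaces regular variation as a sufficient condition for extrapolation.
- All the sceneries driven by a given ergodic flow can be extrapolated if and only if the flow has zero entropy (Theorem 4).
- An individual chaotic scenery may still be extrapolated. In a family driven by the doubling map, the threshold is entropy $1/2$ (Proposition 1).

Several tools are borrowed. Calibration on subsamples goes back at least to Hall and Weissman (1997), and Gandy et al. (2022) score quantile estimators on subsamples at equally extreme levels. Exponential weighting is standard (Cesa-Bianchi and Lugosi, 2006). Theorem 2 is in the spirit of universal prediction (Algoet, 1994; Weissman and Merhav, 2004), with $\log n$ as time. Sceneries come from fractal geometry (Bedford and Fisher, 1997; Hochman, 2010). The link between zero entropy and filtering is due to Furstenberg (1967), and the obstruction in Proposition 1 is akin to that of Lalley (1999).

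Section 2 introduces the framework. Section 3 constructs the estimator and states the main results. Section 4 treats examples and Section 5 concludes. Proofs are given in Appendices A and B.

## 2 Extreme Wang DRMs and tail sceneries

Let $X_1,\dots,X_n$ be independent positive random variables with distribution function $F$ and left-continuous quantile function $q$. Their order statistics are $X_{1,n}\le\dots\le X_{n,n}$, and $\widehat q_n(\alpha)=X_{\lceil n\alpha\rceil,n}$. Let $g$ be a distortion function, so that $dg$ is a probability measure on $(0,1]$. Fix $c>0$, which may be arbitrarily small. The target is the extreme Wang DRM at level $1-c/n$:
$$R_n=R_n(F)=\int_0^1 q(1-cs/n)\,dg(s),\qquad n\ge n_0:=\max(3,\lceil 2ec\rceil).$$
A unit mass at 1 gives the Value-at-Risk, and $g(s)=s$ gives the Tail-Value-at-Risk. Conditional Tail Moments are obtained by working with $X_i^a$.

Set $V(t)=\log q(1-e^{-\max(t,1)})$, whose graph is the population Pareto quantile plot. Fix $A,\kappa,\eta>0$, and assume throughout that
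$$\int_0^1 s^{-\kappa-\eta}dg(s)<\infty. \tag{1}$$
Let $\mathcal P$ be the class of those $F$ for which
$$V(t+u)-V(t)\le A+\kappa u\qquad\text{for all } t\in\mathbb R,\ u\ge0. \tag{2}$$
A regularly varying tail with index $\gamma<\kappa$ satisfies (2) for some $A$. For the Tail-Value-at-Risk, any $\kappa<1$ is allowed, so very heavy tails are covered. The letter $C$ denotes positive constants depending only on $(A,\kappa,\eta,g,c)$.

The loss is the metric $\ell(x,y)=\min(1,|\log(x/y)|)$. An estimator is a sequence $T=(T_n)$ of positive statistics, possibly randomised. With $\lambda_n=\log(1+1/n)$, its risk and average risk are
$$r_n(T,F)=\mathbb E\,\ell(T_n,R_n),\qquad \bar r_N(T,F)=\frac1{\log N}\sum_{n_0\le n<N}\lambda_n r_n(T,F).$$
Thus $\bar r_N\to0$ means that $T_n/R_n\to1$ in probability along a set of sample sizes of logarithmic density one.

Write $S_tf=f(t+\cdot)-f(t)$. Let $\mathcal W$ be the standard Borel space of nondecreasing, left-continuous functions on $\mathbb R$ which vanish at 0 and satisfy (2).

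**Definition.** A *scenery* is a random element $w$ of $\mathcal W$ whose law is invariant under the flow $(S_t)$. Let $\tau_N$ be uniform on $[0,\log N]$. Then $w$ is a *scenery of* $F\in\mathcal P$ if the finite-dimensional distributions of $S_{\tau_N}V$ converge to those of $w$ along some sequence $N\to\infty$. If they converge along the full sequence, $F$ belongs to the *domain of attraction* $\mathcal D(w)$.

Every $F\in\mathcal P$ has a scenery (Lemma 1), so stationarity is not an assumption on $F$.

The *entropy* $h(w)$ is the Kolmogorov–Sinai entropy of $S_1$, in natural units:
$$h(w)=\sup_f H\big(f(w)\mid f(S_{-1}w),f(S_{-2}w),\dots\big).$$
Here $H$ is conditional Shannon entropy and $f$ ranges over finite-valued measurable maps (see Walters, 1982). The entropy $h(F)$ of a tail is the supremum of the entropies of its sceneries.

## 3 Extreme Wang DRM estimation

### 3.1 First step: learning the correction from subsamples

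For $m\ll n$, the quantity $R_m$ is extreme for a subsample of size $m$ but intermediate for the full sample. It can then be estimated by the plug-in estimator
$$\widehat R_{m,n}=\int_0^1\widehat q_n(1-cs/m)\,dg(s).$$
Any proposed correction can therefore be tested at all smaller sample sizes.

Let $T^1,T^2,\dots$ be a list of nonrandomised estimators. For $n_0\le m<n$, split the sample into $\lfloor n/m\rfloor$ consecutive blocks of size $m$. Let $\widehat r_{j,m}$ be the average over these blocks of $\ell(T^j_m(\text{block}),\widehat R_{m,n})$. Define probabilities
$$\widehat p_j\ \propto\ \frac1{j(j+1)}\exp\Big(-\frac1{\sqrt{\log n}}\sum_{n_0\le m<n}\lambda_m\widehat r_{j,m}\Big).$$
The estimator $T^*_n$ equals $T^j_n(X_1,\dots,X_n)$ with probability $\widehat p_j$.

**Theorem 1.** *Assume (1). For every list of estimators, every $F\in\mathcal P$, $j\ge1$ and $N>n_0$,*
$$\bar r_N(T^*,F)\le\bar r_N(T^j,F)+C\,\frac{1+\log j}{\sqrt{\log N}}.$$

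The list may contain the corrected trimmed and winsorised estimators of El Methni and Stupfler (2018), with any data-driven tuning. Randomisation can be avoided by taking a $\widehat p$-weighted median of the $T^j_n$. This at most doubles the risk, since half of the weight lies on estimates at least as bad as the median.

### 3.2 Second step: the optimal risk

Let $D_{i,n}=\log(X_{n-i+1,n}/X_{n-i,n})$. From now on, the list contains all the estimators
$$T^\varphi_n=X_{n,n}\exp\varphi(D_{1,n},\dots,D_{k,n}),$$
where $k\ge1$ and $\varphi$ is a polynomial with rational coefficients. We set $T_n^\varphi=X_{n,n}$ when $n\le k$. The correction factor is thus allowed to be an essentially arbitrary function of the top log-spacings.

Given a scenery $w$, let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process. Put
$$Y_i=w(-\log\Gamma_i),\qquad D=(Y_i-Y_{i+1})_{i\ge1},$$
$$\theta(w)=\int_0^1e^{w(-\log(cs))}dg(s),\qquad\Theta=e^{-Y_1}\theta(w).$$
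Define
$$B(w)=\inf_\psi\mathbb E\,\ell(\psi(D),\Theta),$$
where $\psi$ ranges over positive measurable functions.

**Theorem 2.** *Assume (1).*

*(i) For every $F\in\mathcal P$,*
$$\limsup_{N\to\infty}\bar r_N(T^*,F)\le\sup\{B(w): w\text{ is a scenery of }F\}.$$

*(ii) For every ergodic scenery $w$,*
$$\inf_T\ \sup_{F\in\mathcal D(w)}\ \limsup_{N\to\infty}\bar r_N(T,F)=B(w).$$
*The infimum is over all estimators, including those which depend on the law of $w$, and it is attained by $T^*$.*

We call $w$ *extrapolable* if $B(w)=0$. For ergodic $w$, this says exactly that some estimator has $\bar r_N\to0$ throughout $\mathcal D(w)$.

The averaging over $n$ cannot be removed. Let $V$ have slope $\kappa/2$ on $[1,\infty)$, except on the intervals $[j^2,j^2+1)$, where independent fair coins choose between slopes $\kappa/2$ and $\kappa$. Every realisation is attracted to the same straight line. At $n_j=\lceil ce^{j^2+1}\rceil$, flipping the $j$th coin multiplies the target by $e^{\pm\kappa/2}$, but leaves the sample unchanged with probability tending to $e^{-ce}$. By Fatou's lemma, every estimator has $\limsup_n r_n>0$ for some realisation.

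### 3.3 Final step: risk and entropy

The next result bounds the optimal risk by a quantity which involves neither the sampling mechanism nor the risk measure.

**Theorem 3.** *Assume (1).*

*(i) Every scenery satisfies $B(w)\le C\,h(w)$.*

*(ii) For each $h\in(0,1/2]$ there is an ergodic scenery with $h(w)\le h$ and $B(w)\ge h/C$.*

Combining this with Theorem 2(i) gives a guarantee for every individual distribution.

**Corollary 1.** *Assume (1). For every $F\in\mathcal P$,*
$$\limsup_{N\to\infty}\bar r_N(T^*,F)\le C\,h(F).$$
*If $h(F)=0$, then $T_n^*/R_n\to1$ in probability along a set of logarithmic density one.*

We turn to the converse. A scenery is *deterministic* if it is almost surely a measurable function of its restriction to $(-\infty,0]$. Let $(\phi_t)$ be a measurable, measure-preserving flow on a standard probability space $\Omega$. For measurable $f:\Omega\to(0,\kappa]$, the flow *drives* the scenery
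$$w_f(u)=\int_0^uf(\phi_t\omega)\,dt.$$
Here $f(\phi_t\omega)$ is the local tail index at level $1-e^{-t}$.

**Theorem 4.** *Assume (1).*

*(i) Every extrapolable scenery is deterministic.*

*(ii) Let $(\phi_t)$ be ergodic. All the sceneries $w_f$ are extrapolable if and only if $\phi_1$ has zero entropy. If the entropy is positive, then $B(w_f)>0$ for some finite-valued $f$.*

The criterion in (ii) is the same for all $c$ and all $g$ satisfying (1).

## 4 Examples

### 4.1 Case 1: Zero entropy

Each of the following tails has $h(F)=0$, provided it belongs to $\mathcal P$. The same estimator $T^*$ handles all of them.

- *Regularly varying tails*, with no second-order condition. The only scenery is $w(u)=\gamma u$.
- *Log-periodic and quasi-periodic tails*, with $V(t)=\gamma t+P(t)+\log L(e^t)$ for large $t$. Here $L$ is slowly varying, and $P$ is periodic or is a finite sum of continuous periodic functions. The scenery is a factor of a rotation flow on a torus. The St Petersburg laws $\mathbb P(X=2^{\gamma j})=2^{-j}$ are of this form.
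- *Tails with a drifting index*, such as $V'(t)=0.7+0.1\sin\sqrt t$. The sceneries are straight lines with random slope, on which $S_1$ is the identity.
- *Piecewise Pareto tails of low complexity.* Let $V'=\gamma_j$ on $(j,j+1)$, where $(\gamma_j)$ has $e^{o(k)}$ distinct blocks of length $k$, as the Thue–Morse sequence does. Each scenery is driven by the suspension of a shift of zero entropy.

### 4.2 Case 2: Positive entropy

For piecewise Pareto sceneries, entropy decides the question completely.

**Corollary 2.** *Assume (1). Let $(\gamma_j)_{j\in\mathbb Z}$ be a stationary ergodic sequence with finitely many values in $(0,\kappa]$, and let $\Phi$ be independent and uniform on $[0,1)$. The scenery with slope $\gamma_j$ on $(\Phi+j,\Phi+j+1)$ is extrapolable if and only if $(\gamma_j)$ has zero entropy rate.*

In general there is room between Theorems 3 and 4(i). Fix $\Delta>0$ and $b=\min(A/4,\kappa\Delta/3)$. Let $(\xi_j)_{j\in\mathbb Z}$ be independent fair bits and put $x_j=\sum_{l\ge0}\xi_{j+l}2^{-l-1}$, so that $x_{j+1}=2x_j$ modulo 1. Let $\Phi$ be independent and uniform on $[0,\Delta)$.

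Split the cell $I_j=(\Phi+j\Delta,\Phi+(j+1)\Delta]$ into two left-open intervals, the left one carrying a fraction $(1+x_j)/3$ of the mass $\int_{I_j}e^{-u}du$. Let $w^\circ$ equal $3jb$ on the left interval and $(3j+1)b$ on the right one, and put $w_\Delta=w^\circ-w^\circ(0)$.

**Proposition 1.** *Assume (1). The scenery $w_\Delta$ is ergodic and deterministic, with entropy $h=(\log2)/\Delta$. It is extrapolable if and only if $h\le1/2$.*

The threshold has a simple interpretation. At distance $u$ below the top of the quantile plot there are about $e^u$ observations, so the shape of the tail is known to precision $e^{-u/2}$. Transporting this knowledge to the top multiplies the error by $e^{hu}$.

## 5 Discussion

For the average risk considered here, regular variation is one of many structures which make extrapolation possible, and the statistician need not know which one is present. The Pareto correction factor can be replaced by a learned one, whose asymptotic error is controlled by the entropy of the tail.

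The results have limits. They do not cover levels $\delta_n$ with $n(1-\delta_n)\to0$, and they provide no limiting distribution. The convergence in Theorem 2 is pointwise in $F$. The remainder in Theorem 1 decreases slowly, and no claim is made about finite-sample performance. It remains open to describe the individual extrapolable sceneries structurally; Proposition 1 shows that neither zero entropy nor determinism does so.

## Appendix A: Preliminary results and their proofs

If $f$ is nondecreasing and satisfies (2), then for $t_0<t_1$ and $x>0$,
$$\int_{t_0}^{t_1}[f(t+x)-f(t-x)]\,dt=\int_{-x}^x[f(t_1+y)-f(t_0+y)]\,dy\le2x\,(A+\kappa(t_1-t_0)). \tag{3}$$
Consequently, if $W$ is a scenery, or if $W=S_{\tau_N}V$ with $N\ge3$, then
$$\mathbb E[W(u+x)-W(u-x)]\le Cx\qquad\text{for all }u\in\mathbb R. \tag{4}$$

The first lemma connects sceneries with samples. Let $\nu=\lfloor e^{\tau_N}\rfloor$, so that $\mathbb P(\nu=n)=\lambda_n/\log N$ for $1\le n<N$. The sample is independent of $\tau_N$.

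**Lemma 1.** *Let $F\in\mathcal P$. Every sequence $N\to\infty$ has a subsequence along which $S_{\tau_N}V$ converges in finite-dimensional distributions to a scenery $w$. Along such a subsequence, for every $k$,*
$$(D_{1,\nu},\dots,D_{k,\nu},R_\nu/X_{\nu,\nu})\xrightarrow{d}(D_1,\dots,D_k,\Theta).$$

**Proof of Lemma 1.** Write $W=S_{\tau_N}V$. Each $W(u)$ is bounded uniformly in $N$, so a diagonal extraction gives joint convergence at all rational $u$. The limit is monotone and satisfies (2) and (4). By (4), its left-continuous regularisation agrees with it almost surely at each rational, and the convergence extends to real arguments. The limit is stationary because the total variation distance between $\tau_N$ and $\tau_N+t$ tends to 0.

Represent $X_{n-i+1,n}$ as $q(1-\Gamma_i/\Gamma_{n+1})$. Both $\log\nu-\tau_N$ and $\log\Gamma_{\nu+1}-\tau_N$ tend to 0 in probability. We have $e^{W(x-\log(cs))}\le Cs^{-\kappa}$ for $|x|\le1$. Monotonicity and (4), applied conditionally on $\Gamma_i$ or for fixed $s$, therefore give
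$$\log X_{\nu-i+1,\nu}-V(\tau_N)=W(-\log\Gamma_i)+o_{\mathbb P}(1),\qquad R_\nu e^{-V(\tau_N)}=\theta(W)+o_{\mathbb P}(1).$$

Let $s_1,\dots,s_K$ be independent draws from $dg$. The average $K^{-1}\sum_le^{f(-\log(cs_l))}$ converges to $\theta(f)$ in $L^1$ as $K\to\infty$. This holds uniformly in $f\in\mathcal W$, by truncation of the integrable envelope $Cs^{-\kappa}$. With this average in place of $\theta$, joint convergence follows by conditioning on the $\Gamma_i$ and $s_l$. Let $K\to\infty$ to conclude. ∎

The second lemma shows that the total error of the validation step is bounded.

**Lemma 2.** *For $F\in\mathcal P$, the variable $\Xi_n=\sum_{n_0\le m<n}\lambda_m\,\ell(\widehat R_{m,n},R_m)$ satisfies $\mathbb E\,\Xi_n\le C$.*

**Proof of Lemma 2.** Put $p=c/m\le1/(2e)$, $\varepsilon=(m/n)^{1/5}$ and $\zeta=\eta/(2\kappa)$. The indices with $\varepsilon>1/4$ contribute at most $C$, so assume $\varepsilon\le1/4$.

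Write $Q(t)=q(1-t)$ and $X_i=Q(U_i)$, with $U_i$ uniform. Let $G_n$ be the empirical distribution function of the $U_i$, and $u_n(t)=U_{\lfloor nt\rfloor+1,n}$. Then $\widehat q_n(1-t)=Q(u_n(t))$. Consider the event on which
$$\sup_{t\le2p}|G_n(t)-t|<\varepsilon^2p\qquad\text{and}\qquad\sup_{t>0}G_n(t)/t\le\varepsilon^{-\zeta}.$$
By Doob's inequality for the martingale $(G_n(t)-t)/(1-t)$, the first condition fails with probability at most $C/(np\varepsilon^4)\le C\varepsilon$. By Daniels' identity $\mathbb P(\sup_t G_n(t)/t>x)=1/x$ for $x\ge1$ (Shorack and Wellner, 1986, Chapter 9), the second fails with probability $\varepsilon^\zeta$.

On this event, $|u_n(t)/t-1|\le\varepsilon$ for $\varepsilon p\le t\le p$, and $u_n(t)\ge\varepsilon^\zeta t$ for all $t\le p$. Split the integrals at $s=\varepsilon$, and use (1), (2) and $R_m\ge Q(p)$. This gives
$$\Big|\frac{\widehat R_{m,n}}{R_m}-1\Big|\le C\varepsilon^{\eta-\zeta\kappa}+C\int_0^1s^{-\kappa}\Big[V\Big(\log\frac m{cs}+2\varepsilon\Big)-V\Big(\log\frac m{cs}-2\varepsilon\Big)\Big]dg(s).$$
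Now $\ell(x,y)\le2|x/y-1|$, and $\sum_{m<n}\lambda_m\varepsilon^a$ is bounded in $n$ for each $a>0$. It remains to sum the bracket.

Group the $m$ with $k\le\log m<k+1$. The weight $\lambda_m\le e^{-k}$ is the length of $[\log m,\log(m+1))$. Apply (3) on an interval of length 2 with $x_k=2(e^{k+1}/n)^{1/5}+e^{-k}$. The weighted sum of the brackets in this group is then at most $Cx_k$, uniformly in $s$. Finally, $\sum_{0\le k\le\log n}x_k\le C$. ∎

The last lemma converts entropy into a probability of disagreement. Let $(w',\Gamma')$ be a conditionally independent copy of $(w,\Gamma)$ given $D$. A prime denotes a quantity computed from this copy.

**Lemma 3.** *Let $a$ and $y$ be measurable functions of $w$, with $a$ finite-valued, $y$ taking values in a standard Borel space, and $H(a\mid y)\le h$. Then*
$$\mathbb P(a\ne a',\,y=y')\le h.$$
*If the event $E$ depends only on $\Gamma$ and $\mathbb P(E)\le\beta$, with $0<\beta<1$, then*
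$$\mathbb P(E,\,a\ne a',\,y=y')\le\frac{4h}{\log(1/\beta)}.$$

**Proof of Lemma 3.** Let $\pi_x=\mathbb P(a=x\mid y,D)$. Given $(w,\Gamma)$, the pair $(y',a')$ follows the conditional law of $(y,a)$ given $D$. Disintegrating this law gives
$$\mathbb P(a'\ne a,\,y'=y\mid w,\Gamma)=\mathbb P(y'=y\mid w,\Gamma)\,(1-\pi_a)\le1-\pi_a.$$
The first claim follows from $\mathbb E(1-\pi_a)\le\mathbb E(-\log\pi_a)=H(a\mid y,D)\le h$.

Let $\delta=1-\max_x\mathbb P(a=x\mid y)$. By Jensen's inequality,
$$\mathbb E(1-\pi_a\mid y)=1-\sum_x\mathbb E(\pi_x^2\mid y)\le1-(1-\delta)^2\le2\delta.$$
Since $E$ is independent of $y$, it follows that $\mathbb E(\mathbb I_E(1-\pi_a)\mid y)\le\min(\beta,2\delta)$.

The entropy $H_y$ of the conditional law of $a$ given $y$ satisfies both $H_y\ge\delta\log(1/\delta)$ and $H_y\ge-\log(1-\delta)\ge\delta$. If $\delta\le\sqrt\beta$, then $2\delta\le4H_y/\log(1/\beta)$. If $\delta>\sqrt\beta$, then $\beta\le\sqrt\beta\,H_y\le H_y/\log(1/\beta)$. Take expectations. ∎

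## Appendix B: Proofs of the main results

We use two facts about special flows. The flow built over a transformation $\sigma$ under a roof function of mean $m$ has time-one entropy $h(\sigma)/m$ (Abramov, 1959). Every aperiodic ergodic flow on a standard probability space is isomorphic to a special flow whose roof function takes two values (Rudolph, 1976).

**Proof of Theorem 1.** Put $\alpha_n=(\log n)^{-1/2}$, $\varpi_j=1/(j(j+1))$ and
$$L_j(n)=\sum_{n_0\le m<n}\lambda_mr_m(T^j,F).$$
Let $\widehat L_j=\sum_m\lambda_m\widehat r_{j,m}$, and let $L_j^\circ$ be the same sum with $R_m$ in place of $\widehat R_{m,n}$. Let $p(n)$ and $p^\circ$ be the exponential weights computed from $L_j(n)$ and $L_j^\circ$.

The triangle inequality gives $|\widehat L_j-L_j^\circ|\le\Xi_n$ for all $j$. The $m$th term of $L_j^\circ-L_j(n)$ is $\lambda_m$ times a centred mean of $\lfloor n/m\rfloor$ independent variables in $[0,1]$. By Hoeffding's inequality and the triangle inequality, the sub-Gaussian norm of the sum is at most $C\sum_m\lambda_m\sqrt{m/n}\le C$. Hence $\mathbb E\exp(2|L_j^\circ-L_j(n)|)\le C$.

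If two probability vectors satisfy $\tilde p_j\propto p_je^{z_j}$, then $\|\tilde p-p\|_1\le2\sum_jp_j|e^{z_j}-1|$. It follows that $\mathbb E\|p^\circ-p(n)\|_1\le C\alpha_n$ and
$$\|\widehat p-p^\circ\|_1\le2\min(1,e^{\alpha_n\Xi_n}-1)\le4\alpha_n\Xi_n.$$
Since $p(n)$ is nonrandom, Lemma 2 yields
$$r_n(T^*,F)\le\sum_jp_j(n)\,r_n(T^j,F)+C\alpha_n. \tag{5}$$

Let $\Lambda_n(\alpha)=-\alpha^{-1}\log\sum_j\varpi_je^{-\alpha L_j(n)}$. This is nonincreasing in $\alpha$, and $\Lambda_{n_0}=0$. By Hoeffding's lemma,
$$\Lambda_{n+1}(\alpha_{n+1})-\Lambda_n(\alpha_n)\ge\Lambda_{n+1}(\alpha_n)-\Lambda_n(\alpha_n)\ge\lambda_n\sum_jp_j(n)\,r_n(T^j,F)-\frac{\alpha_n\lambda_n^2}8.$$
Sum over $n_0\le n<N$ and use $\Lambda_N(\alpha_N)\le L_j(N)+\alpha_N^{-1}\log(1/\varpi_j)$. Together with (5) and $\sum_{n_0\le n<N}\lambda_n\alpha_n\le C\sqrt{\log N}$, this proves the result. ∎

**Proof of Theorem 2.** (i) Take a sequence realising the upper limit, and a subsequence with scenery $w$. Rational polynomials in finitely many $D_i$ are dense, for convergence in probability, among real measurable functions of $D$. This follows from martingale convergence and the theorems of Lusin and Weierstrass. Given $\varepsilon>0$, choose $\varphi$ with $\mathbb E\,\ell(e^{\varphi(D)},\Theta)\le B(w)+\varepsilon$. By Lemma 1, $\bar r_N(T^\varphi,F)$ converges to this expectation along the subsequence. Apply Theorem 1.

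(ii) Only the lower bound remains. For $f\in\mathcal W$, let $F_f\in\mathcal P$ have quantile function $q(1-e^{-t})=e^{f(t)}$, $t>0$. Apply the ergodic theorem to all monomials in the rational coordinates of $w$, and use (4). This shows that, almost surely, $F_w$ lies in the domain of attraction $\mathcal D(w)$, which depends only on the law of $w$.

Fix $n$ and put $w_n=S_{-\log\Gamma_{n+1}}w$. By stationarity, $w_n$ has the law of $w$ and is independent of $\Gamma$. The variables
$$e^{Y_i-Y_{n+1}}=\exp w_n\big(-\log(\Gamma_i/\Gamma_{n+1})\big),\qquad1\le i\le n,$$
taken in random order, are therefore exactly a sample of size $n$ from $F_{w_n}$. They are functions of $D$ and of an independent permutation. Moreover, by (4),
$$R_n(F_{w_n})=e^{-Y_{n+1}}\int_0^1e^{w(\log(n/\Gamma_{n+1})-\log(cs))}dg(s)=e^{Y_1-Y_{n+1}}\,\Theta\,(1+o_{\mathbb P}(1)).$$

For any estimator $T$ applied to this sample, $e^{Y_{n+1}-Y_1}T_n$ is a randomised function of $D$. Independent randomisation cannot lower the infimum defining $B(w)$, so $\mathbb E\,r_n(T,F_w)\ge B(w)-o(1)$. Average over $n$. Since the loss is bounded, Fatou's lemma gives $\mathbb E\limsup_N\bar r_N(T,F_w)\ge B(w)$. ∎

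**Proof of Theorem 3.** (i) Let $h=h(w)<\infty$, and take $(w',\Gamma')$ as in Lemma 3. Put $v=w-Y_1$ and $v'=w'-Y_1'$. Since the two copies produce the same $D$,
$$v(-\log\Gamma_i)=v'(-\log\Gamma_i')\qquad\text{for all }i. \tag{6}$$

*Step 1: the copies are close far to the left.* Let $L=A+2\kappa$. For $j\in\mathbb Z$ and $u\in[0,1]$, define
$$Z_j(u)=v(u-j)-\int_{-j-1}^{-j}v(t)\,dt\in[0,L],\qquad d_j=\frac1L\int_0^1|Z_j(u)-Z_j'(u)|\,du.$$
Note that $Z_j$ is a fixed function of $S_{-j}w$.

Let $E_j$ be the event that $|t+\log\Gamma_{\lceil e^{-t}\rceil}|>e^{-j/3}$ for some $t\in[-j-1,-j+1]$. Chernoff's bound and a union bound over $O(e^j)$ indices give $\mathbb P(E_j)\le\exp(-e^{j/4})$ for all $j$ at least some constant $j_0\ge1$. Outside $E_j\cup E_j'$, (6) and (3) give
$$Ld_j\le\int_{-j-1}^{-j+1}|v-v'|\le Ce^{-j/3}. \tag{7}$$
After enlarging $j_0$, we thus have $d_j\le1/K_j$ outside $E_j\cup E'_j$ for $j\ge j_0$, where $K_j=\lfloor e^{j/4}\rfloor$. By the Borel–Cantelli lemma, (7) holds almost surely for all large $j$.

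*Step 2: random coding.* For $K\ge1$, draw $(u_l,z_l)_{l\le K}$ uniformly from $[0,1]\times[0,L]$, independently of each other and of everything else. Set $a_j=(\mathbb I\{Z_j(u_l)>z_l\})_{l\le K}$, and use the same points for $a'_j$. Given both copies,
$$\tfrac12\min(1,Kd_j)\le\mathbb P(a_j\ne a_j'\mid w,\Gamma,w',\Gamma')=1-(1-d_j)^K\le Kd_j. \tag{8}$$
Since $\sum_{j\ge0}d_j<\infty$, almost surely $a_j=a_j'$ for all large $j$. Define
$$p_j(K)=\mathbb P(a_j\ne a_j',\text{ and }a_i=a_i'\text{ for all }i>j),\qquad P(K)=\sum_{j\ge0}p_j(K).$$
Then $P(K)$ is the probability that $a_j\ne a'_j$ for some $j\ge0$. In particular,
$$M:=\sup_{K\ge1}\frac{P(K)}{1+\log K}\le1.$$

*Step 3: a self-bounding inequality.* Condition on the points $(u_l,z_l)$. By the definition of entropy, $H(a_j\mid(a_i)_{i>j})\le h$. Lemma 3 gives
$$p_j(K)\le h\qquad\text{for all }j\in\mathbb Z,\ K\ge1. \tag{9}$$
For $j\ge j_0$, apply the second part of Lemma 3 to $E_j$ and, by symmetry, to $E_j'$. On the complement, use the upper bound in (8). We obtain
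$$p_j(K)\le8he^{-j/4}+\frac K{K_j}\,\mathbb E\min(1,K_jd_j).$$
The lower bound in (8), now with $K_j$ points, shows that the last expectation is at most $2P(K_j)\le2M(1+j/4)$. Hence
$$p_j(K)\le C(h+KM)\,e^{-j/5},\qquad j\ge j_0. \tag{10}$$

For $J\ge j_0$, use (9) when $j<J$ and (10) when $j\ge J$:
$$P(K)\le(J+C)h+CKMe^{-J/5}.$$
We may choose $J\le C(1+\log K)$ so that the last term is at most $M/2$. Dividing by $1+\log K$ and taking the supremum gives $M\le Ch+M/2$. Thus $M\le Ch$.

By (9) and (10), $p_j(1)\le Che^{-j/5}$ for $j\ge0$ and $p_j(1)\le h$ for $j<0$. By (8) with $K=1$, $\mathbb E\,d_j\le\sum_{i\ge j}p_i(1)$. Consequently,
$$\sum_{j\ge-k}\mathbb E\,d_j\le Ch(1+k)^2,\qquad k\ge0. \tag{11}$$

*Step 4: estimating one quantile.* Let $m_j=\int_{-j}^{-j+1}(v-v')$. Then $(v-v')(u-j)=(Z_j-Z_j')(u)+m_{j+1}$, so $|m_j-m_{j+1}|\le Ld_j$. Also $m_j\to0$ as $j\to\infty$, by (7). Therefore
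$$\mathbb E\int_k^{k+1}|v-v'|\le L\sum_{j\ge-k}\mathbb E\,d_j. \tag{12}$$

Put $\mathcal E(u)=\inf_\psi\mathbb E|\psi(D)-v(u)|$, where $\psi$ is now real-valued, and $\widehat v(u)=\mathbb E(v(u)\mid D)$. Jensen's inequality gives $\mathcal E(u)\le\mathbb E|v(u)-v'(u)|$ and $\mathbb E|\widehat v(u)-v(u)|\le2\mathcal E(u)$.

We claim that $\mathcal E$ is nondecreasing. Given $x>0$, retain each index independently with probability $e^{-x}$, and call the retained indices $i_1<i_2<\cdots$. The pair $(S_{-x}w,(e^{-x}\Gamma_{i_l})_l)$ has the law of $(w,\Gamma)$. Its spacings are functions of $D$ and the thinning. Its version $\tilde v$ of $v$ satisfies $\tilde v(u+x)=v(u)+Y_1-Y_{i_1}$, and $Y_1-Y_{i_1}$ is also such a function. Any estimator of $\tilde v(u+x)$ thus yields a randomised estimator of $v(u)$ with the same error, which proves the claim.

Together with (11) and (12), this gives
$$\mathbb E|\widehat v(u)-v(u)|\le Ch\,(1+\max(u,0))^2. \tag{13}$$

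*Step 5: integration.* Let $u_0=-\log c$ and $y(s)=v(u_0-\log s)-v(u_0)$, and define $\widehat y$ likewise from $\widehat v$. Both lie in $[0,A+\kappa\log(1/s)]$. We have $\Theta=e^{v(u_0)}\int e^{y}dg$; set $\widehat\Theta=e^{\widehat v(u_0)}\int e^{\widehat y}dg$. Both integrals are at least 1, so
$$\ell(\widehat\Theta,\Theta)\le|\widehat v(u_0)-v(u_0)|+e^A\int_0^1s^{-\kappa}|\widehat y(s)-y(s)|\,dg(s).$$
By (13) and (1), the expectation is at most $Ch$. This proves (i).

(ii) Let $\Delta=(\log2)/h>1$, and let $\Phi$ be uniform on $[0,\Delta)$. Give $w$ slope $\kappa/2$, except on the intervals $[\Phi+j\Delta,\Phi+j\Delta+1)$, where independent fair coins choose between $\kappa/2$ and $\kappa$. This scenery is a factor of the special flow of height $\Delta$ over the fair Bernoulli shift. It is therefore ergodic, with entropy at most $h$.

With probability $1/\Delta$, one of these intervals starts in $[u_0-2,u_0-1]$. Independently, $\Gamma_1>ce^2$ with probability $e^{-ce^2}$. On the intersection, flipping the coin of that interval preserves the probability measure, leaves $D$ unchanged and multiplies $\Theta$ by $e^{\pm\kappa/2}$. The triangle inequality gives
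$$B(w)\ge\frac{e^{-ce^2}\min(1,\kappa/2)}{2\Delta}.\qquad∎$$

**Proof of Theorem 4.** (i) If $B(w)=0$, then $\Theta$ is a limit in probability of functions of $D$, so $\Theta=\psi(D)$ almost surely. Let $\theta_t(w)=\int e^{w(t-\log(cs))}dg(s)$. Applying this identity to $S_tw$ shows that, for each $t$, almost surely
$$\theta_t(w)=\Psi\big((w(t-\log\Gamma_i))_{i\ge1}\big),\qquad\text{where }\Psi(y)=e^{y_1}\psi\big((y_i-y_{i+1})_{i\ge1}\big).$$
Let $\tilde w$ be a conditionally independent copy of $w$ given its restriction to $(-\infty,0]$, with $\Gamma$ independent of both. On the event $\{\Gamma_1>e^t\}$, the arguments of $\Psi$ coincide for $w$ and $\tilde w$. This event has positive probability and is independent of $(w,\tilde w)$, so $\theta_t(w)=\theta_t(\tilde w)$ almost surely. By Fubini's theorem, almost surely this holds for almost every $t$.

For $\kappa<z<\kappa+\eta$, conditions (1) and (2) justify
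$$0=\int_{\mathbb R}e^{-zt}[\theta_t(w)-\theta_t(\tilde w)]\,dt=\int_0^1(cs)^{-z}dg(s)\int_0^\infty e^{-zu}\big[e^{w(u)}-e^{\tilde w(u)}\big]du.$$
The first factor is positive. Uniqueness of Laplace transforms and left-continuity give $w=\tilde w$ almost surely. Thus $w$ is deterministic.

(ii) Each $w_f$ is a factor of the flow. If the flow has zero entropy, so does $w_f$, and Theorem 3 applies.

If the entropy is positive, the flow is aperiodic. Represent it as a special flow over $(\Omega_0,\mu_0,\sigma)$ with a two-valued roof. Then $\sigma$ has positive entropy. Hence there is a finite-valued label $a$ on $\Omega_0$ such that the roof is a function of $a$ and the sequence $a(\sigma^jx)$ has positive entropy rate. At height $y$ above $x$, let $f$ be an injective function of $a(x)$ with values in $(0,\kappa]$.

The restriction of $w_f$ to $(-\infty,0]$ is a function of $y$ and $(a(\sigma^jx))_{j\le0}$. These variables, together with the whole of $w_f$, determine $a(\sigma x)$. If $w_f$ were deterministic, they would determine $a(\sigma x)$ on their own. However, the roof depends only on $a(x)$, so the conditional law of $a(\sigma x)$ given these variables is its $\mu_0$-conditional law given $(a(\sigma^jx))_{j\le0}$. This law is nondegenerate with positive probability. So $w_f$ is not deterministic, and (i) gives $B(w_f)>0$. ∎

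**Proof of Corollary 2.** The scenery is a factor of the special flow of height 1 over $(\gamma_j)$. If the entropy rate is zero, apply Theorem 3. Otherwise, repeat the last paragraph above with label $\gamma_0$. ∎

**Proof of Proposition 1.** The jumps of size $2b$ identify the cells, and those of size $b$ identify the $x_j$. So $w_\Delta$ is isomorphic to the special flow of height $\Delta$ over the fair Bernoulli shift, which gives ergodicity and the entropy. Its past determines $\Phi$ and $x_{-2}$, hence all later $x_j$. It is therefore deterministic.

Given $(\Phi,\xi)$, the numbers of points $-\log\Gamma_i$ in the two parts of the cells are independent Poisson variables. In cell $j$ their means are $\mu_j(1+x_j)/3$ and $\mu_j(2-x_j)/3$, where $\mu_j=e^{-\Phi-j\Delta}(1-e^{-\Delta})$. Let $N_j$ be their sum.

Almost surely, both parts of $I_j$ are occupied for all sufficiently negative $j$. Thus $D$ determines all the counts up to a shift of the index $j$. Since $N_j/\mu_j\to1$ as $j\to-\infty$, it also determines this shift and $\Phi$.

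Suppose that $h\le1/2$, that is, $e^\Delta\ge4$. Let $\widehat x_j$ be three times the proportion of the points of $I_j$ lying in its left part, minus one (and 0 if $N_j=0$). Fix $k\in\mathbb Z$, and condition on $\Phi$, $\xi$ and the totals $N_j$. For large $j$, the variables $2^{k+j}(\widehat x_{-j}-x_{-j})$ are independent and centred, with bounded variances $\sigma_j^2$. Each is a sum of independent terms of size $O(2^{-j})$, so its characteristic function at $2\pi$ is $\exp(-2\pi^2\sigma_j^2)+o(1)$. Moreover $2^{k+j}x_{-j}=x_k$ modulo 1. By the strong law of large numbers, the argument of
$$\frac1J\sum_{j=1}^J\exp\big(2\pi\mathrm i\,2^{k+j}\,\widehat x_{-j}\big)$$
converges to $2\pi x_k$ modulo $2\pi$. Hence $D$ determines every $x_k$, and therefore $\Theta$. So $B(w_\Delta)=0$.

Suppose that $h>1/2$, that is, $e^\Delta<4$. Choose $J$ such that $-\log(cs)<J\Delta$ on a set of positive $dg$-measure. Changing $\xi_J$ from 0 to 1 increases $x_j$ by $2^{j-J-1}$ for $j\le J$, and leaves the other $x_j$ unchanged. By Kakutani (1948), two products of Poisson laws with positive means are equivalent when the squared differences of the square roots of the means are summable. This holds here because $\sum_{j\le J}\mu_j4^j<\infty$.

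If $B(w_\Delta)=0$, then $\theta(w^\circ)$ is almost surely a function of the counts. By equivalence, it is almost surely unaffected by this change of $\xi_J$. But the change lowers $w^\circ$ weakly everywhere, and strictly with positive probability at each fixed $u<J\Delta$. By Fubini's theorem it lowers $\theta(w^\circ)$ with positive probability, which is a contradiction. ∎
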